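# Optimal edge-separable bounds on the partition function of associative binary MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract** The cheapest bounds on the log partition function of a Markov random field (MRF) add one closed-form term per edge. Krishnamurthy, Chakrabarti and Chaudhuri derived several such bounds from tree-reweighted and loopy belief propagation. We determine how far bounds of this shape can be improved for associative binary MRFs, that is, zero-field Ising models with arbitrary signed couplings. On graphs of maximum degree $d$, each edge can be charged the log partition function per edge of a uniform clique on $d+1$ nodes, evaluated at that edge's own coupling strength. The repulsive clique gives a lower bound and the attractive clique gives an upper bound. Both are optimal, term by term, among bounds whose edge terms depend only on $d$ and the magnitude of the coupling. The lower bound extends to all binary pairwise MRFs with positive potentials, at the cost of one scalar concave maximization per node. The upper bound extends to any number of labels. Earlier clique comparison theorems, due to Sah, Sawhney, Stoner and Zhao and to Lee and Seo, use a single interaction matrix for all edges.

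**Keywords** Partition function · Graphical model · Associative potential · Closed-form bound · Extremal graph theory

## 1 Introduction

Likelihood evaluation and parameter estimation in a graphical model both require its partition function $Z$, which is hard to compute. When $Z$ is needed many times, even message passing may cost too much. One would then like a bound that can be read off in a single pass over the edges.

Krishnamurthy et al. (2008) developed a family of such bounds. They showed that tree-reweighted and loopy belief propagation have explicit fixed points for associative potentials. Combining the resulting formulas gave an upper bound for general potentials and a lower bound for associative binary potentials of either sign. For fixed tuning parameters, each of these bounds on $\log Z$ is *edge-separable*: it is a constant plus a sum of terms, each involving the potential of only one edge. This raises two questions. Is there a best edge term, and if so, what is it?

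One obstruction is immediate. A formula valid on all graphs of maximum degree $d$ must be valid on the clique $K_{d+1}$ with equal potentials on all edges. This test examines only one potential at a time, whereas a real model mixes strong edges with weak ones and attractive edges with repulsive ones. We prove that, for associative binary models and edge terms that depend on the magnitude of the coupling, there is no other obstruction.

**Our contributions** For every simple graph $G=(V,E)$ of maximum degree at most $d$ and all real couplings $\theta_{st}$, we prove

$$
\sum_{st\in E} f_d^-(\theta_{st})\;\le\;\log\Bigg(2^{-|V|}\sum_{x\in\{\pm1\}^V}\exp\sum_{st\in E}\theta_{st}x_sx_t\Bigg)\;\le\;\sum_{st\in E} f_d^+(\theta_{st}),\tag{1}
$$

where, with $n=d+1$,

$$
f_d^\pm(\theta)=\binom n2^{-1}\log\Bigg(2^{-n}\sum_{j=0}^{n}\binom nj\exp\Big(\pm|\theta|\,\frac{(n-2j)^2-n}{2}\Big)\Bigg).\tag{2}
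$$

No function of $|\theta|$ that is valid on this class of graphs improves on either edge term at any point.

In Sect. 3, we prove the inequalities on complete graphs that drive both bounds. In Sect. 4, we obtain the upper bound for any number of labels. It extends the clique theorem of Sah et al. (2020) to a different potential on each edge.

In Sect. 5, we prove our main result, a lower bound for binary models with arbitrary couplings and fields. It extends the binary case of the theorem of Lee and Seo (2026b) from one repulsive interaction to couplings of arbitrary signs and strengths. The direct edge-by-edge version of their inequality is false, even on a triangle. Our proof therefore fixes the marginals of the nodes in place of their fields.

In Sect. 6, we prove optimality and compare (1) with the earlier closed forms.

## 2 Preliminaries

We first fix notation and recall the results closest to ours.

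### 2.1 Pairwise models

Graphs are finite and simple. A node $s$ has neighbor set $Nb(s)$ and degree $d_s$. Labels come from a set $\mathcal X$ of size $m$. Node potentials $\lambda_s$ and edge potentials $\Psi_{st}=\Psi_{ts}^{\mathsf T}$ have positive entries throughout, and

$$
Z=\sum_{x\in\mathcal X^V}\prod_{s\in V}\lambda_s(x_s)\prod_{st\in E}\Psi_{st}(x_s,x_t),\qquad A=\log Z .
$$

Up to an explicit additive constant, every binary model can be written with *couplings* $\theta_{st}$ and *fields* $h_s$ as

$$
A=\log\sum_{x\in\{\pm1\}^V}\exp\Big(\sum_{st\in E}\theta_{st}x_sx_t+\sum_{s\in V}h_sx_s\Big).\tag{3}
$$

An edge is *attractive* if $\theta_{st}\ge0$ and *repulsive* if $\theta_{st}\le 0$. Following Krishnamurthy et al. (2008), a potential is *associative* if it depends only on whether its two labels agree. An associative binary MRF is (3) with all fields zero. A *spin* is a $\pm1$-valued random variable, and $H(\mu)$ is the entropy of a spin with mean $\mu$.

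### 2.2 Earlier closed-form bounds

For a connected associative binary MRF and spanning-tree edge probabilities $\rho_{st}>0$, Krishnamurthy et al. (2008) showed that the tree-reweighted bound of Wainwright et al. (2005) equals

$$
\mathrm{TRW}=|V|\log2+\sum_{st\in E}\rho_{st}\log\cosh(\theta_{st}/\rho_{st}).\tag{4}
$$

Their upper bound TRWPW mixes the closed form of TRW, with a weight $p$, with the piecewise bound PW of Sutton and McCallum (2005).

The Bethe value is (4) with every $\rho_{st}$ replaced by 1. It is a lower bound for attractive models (Sudderth et al. 2008; Ruozzi 2012), but it fails on a repulsive triangle. The lower bound BPTRW of Krishnamurthy et al. handles general signs. It writes an attractive model as a convex combination of the given model and an auxiliary one, bounds the attractive model by its Bethe value, and bounds the auxiliary model by (4). Liu and Ihler (2010) developed iterative lower bounds from a related reversal of convexity.

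### 2.3 Comparison with extremal graphs

For a symmetric positive matrix $W$ and a positive vector $\lambda$, let

$$
z_n(W,\lambda)=\Bigg(\sum_{x\in\mathcal X^n}\prod_i\lambda(x_i)\prod_{i<j}W(x_i,x_j)\Bigg)^{1/n}.\tag{5}
$$

Grouping by label counts leaves $\binom{n+m-1}{m-1}$ terms. The value $z_1=\sum_x\lambda(x)$ does not depend on $W$.

Suppose that every edge carries the same matrix $W$. Sah et al. (2020, Theorems 1.14 and 5.1) proved $Z\le\prod_sz_{d_s+1}(W,\lambda_s)$ when $W$ is positive semidefinite (PSD). Lee and Seo (2026b, Theorem 1.2) proved the reverse inequality when $W$ has exactly one positive eigenvalue. Both proofs condition on a node of maximum degree and use induction. We borrow this scheme, but we do not use either theorem.

Upper bounds with edge-dependent potentials, based on comparison with complete bipartite graphs, are known for regular bipartite graphs (Galvin 2006) and for triangle-free graphs (Sah et al. 2020, Theorem 1.12). That comparison can fail in the presence of triangles.

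### 2.4 Envelopes of potentials

We call a pair $(U,W)$ of symmetric matrices with positive entries an *envelope* of $\Psi$ if

$$
\begin{pmatrix}U&\Psi\\ \Psi^{\mathsf T}&W\end{pmatrix}\ \text{is PSD}.\tag{6}
$$

Every potential has an envelope, for example $U=W=\mathbf 1\mathbf 1^{\mathsf T}+\|\Psi\|I$, where $\|\Psi\|$ is the operator norm. A PSD potential has the envelope $(\Psi,\Psi)$. The binary potential $e^{\theta xy}=\cosh\theta+xy\sinh\theta$ has the envelope $U(x,y)=W(x,y)=e^{|\theta|xy}$.

## 3 New analysis of complete graphs

Section 3.1 prepares the upper bound. Sections 3.2–3.4 are independent of it and prepare the lower bound.

### 3.1 A reflection inequality

Choose an envelope $(W_{st},W_{ts})$ of each $\Psi_{st}$. The upper bound that we aim for is

$$
A\le\sum_{s\in V}\frac1{d_s}\sum_{t\in Nb(s)}\log z_{d_s+1}(W_{st},\lambda_s),\tag{7}
$$

where an isolated node contributes $\log\sum_x\lambda_s(x)$. On a complete graph, (7) is a chessboard estimate in the sense of Fröhlich et al. (1978). We prove it by repeated folding, a technique used for graph norms by Conlon and Lee (2017).

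**Fact 1** *Inequality (7) holds when $G=K_n$.*

*Proof* Assume $n\ge2$. Multiply $\Psi_{st}(x,y)$ by $(\lambda_s(x)\lambda_t(y))^{1/(n-1)}$, multiply $W_{st}(x,y)$ by $(\lambda_s(x)\lambda_s(y))^{1/(n-1)}$, and set all node potentials to $\mathbf 1$. This preserves (6) and both sides of (7).

By (6), there are maps $\xi_{st}:\mathcal X\to\mathbb R^{2m}$, one for each ordered pair, such that

$$
\Psi_{st}(x,y)=\langle\xi_{st}(x),\xi_{ts}(y)\rangle,\qquad W_{st}(x,y)=\langle\xi_{st}(x),\xi_{st}(y)\rangle .
$$

Multiplying one map by $c>0$ adds $\log c$ to both sides of (7). We may thus assume that every $z_n(W_{st},\mathbf 1)$ equals 1, and we must show $Z\le1$.

An *arrangement* $\eta$ assigns to each ordered pair $i\ne j$ a map $\eta_{ij}$ from the finite collection $\{\xi_{st}\}$, so that all the numbers $\langle\eta_{ij}(x),\eta_{ji}(y)\rangle$ are positive. Let $Z(\eta)$ be the partition function with these edge potentials. The *fold* $\eta^{i\to j}$ replaces $\eta_{ji}$ by $\eta_{ij}$, and for each $l\ne i,j$ it replaces $\eta_{jl},\eta_{lj}$ by $\eta_{il},\eta_{li}$. A fold is again an arrangement, because each $W_{st}$ has positive entries.

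For a labeling $y$ of the nodes other than $i,j$, let $\omega(y)>0$ be the product of the potentials among those nodes. Put

$$
u_i(y)=\sum_{x}\eta_{ij}(x)\prod_{l\ne i,j}\langle\eta_{il}(x),\eta_{li}(y_l)\rangle,
$$

and define $u_j$ by exchanging $i$ and $j$. Then $Z(\eta)=\sum_y\omega\langle u_i,u_j\rangle$ and $Z(\eta^{i\to j})=\sum_y\omega\|u_i\|^2$. By Cauchy–Schwarz,

$$
Z(\eta)^2\le Z(\eta^{i\to j})\,Z(\eta^{j\to i}).
$$

Hence every fold of a maximizing arrangement is also maximizing.

Start from a maximizer and fold $1\to2$, so that $\eta_{12}=\eta_{21}=\xi$, say. Suppose that all ordered pairs within $\{1,\dots,l\}$ carry $\xi$, where $2\le l<n$. After the folds $1\to l+1$ and then $2\to1$, all ordered pairs within $\{1,\dots,l+1\}$ carry $\xi$. So some constant arrangement is maximizing, and its value is 1 by the normalization. □

Let $W$ be PSD and $d\ge1$. Apply Fact 1 to $K_{d+2}$, with $W$ on the edges of a subclique $K_{d+1}$, the all-ones matrix on the other edges, and $\lambda$ at every node. Writing $z_n=z_n(W,\lambda)$, we obtain $z_{d+1}^{d+1}z_1\le z_{d+2}^{d}z_1^2$. Equivalently,

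$$
(z_{d+1}/z_1)^{1/d}\le(z_{d+2}/z_1)^{1/(d+1)}.\tag{8}
$$

### 3.2 Repulsive cliques with a prescribed mean

Let $K_n(J,h)$ be the binary model on $K_n$ with all couplings $-J$ and all fields $h$. With $M=\sum_ix_i$, its log partition function per node is

$$
a_n(J,h)=\frac1n\log\sum_{x\in\{\pm1\}^n}\exp\big(-J(M^2-n)/2+hM\big).
$$

The mean of one spin is $b_n(J,h)=\partial_ha_n(J,h)$. As a function of $h$, it maps $\mathbb R$ onto $(-1,1)$ with derivative $\operatorname{Var}(M)/n>0$. Let $k_n(J,\mu)$ be its smooth inverse. For $n\ge2$, let $q_n(J,\mu)$ be the correlation $\mathbb E\,x_1x_2$ in $K_n(J,k_n(J,\mu))$.

For $\mu\in[-1,1]$ and $d\ge1$, define

$$
\gamma_n(J,\mu)=\inf_h\,[a_n(J,h)-h\mu],\qquad
\psi_d(J,\mu)=\frac{\gamma_{d+1}(J,\mu)-H(\mu)}d.\tag{9}
$$

As a function of $\mu$, $\gamma_n$ is finite, even, concave and continuous on $[-1,1]$. It is convex in $J$, because $a_n$ is jointly convex. Also $\gamma_1(J,\cdot)=\gamma_n(0,\cdot)=H$. For $|\mu|<1$ the infimum is attained at $k_n(J,\mu)$, so

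$$
\partial_\mu\gamma_n=-k_n,\qquad \partial_J\gamma_n=-\frac{n-1}2q_n,\qquad \psi_d(J,\mu)=-\frac12\int_0^Jq_{d+1}(J',\mu)\,dJ'.\tag{10}
$$

Conditioning $K_{d+1}(J,k)$ on one spin $\tau$ leaves $K_d(J,k-J\tau)$. So let $k=k_{d+1}(J,\mu)$, let $\tau$ be a spin with mean $\mu$, and put $Y=b_d(J,k-J\tau)$. Then

$$
\mathbb EY=\mu,\qquad\text{and for }d\ge2,\qquad \mathbb E\,q_d(J,Y)=q_{d+1}(J,\mu).\tag{11}
$$

**Fact 2** *For $J\ge0$ the following hold.*

(a) *For $n\ge2$, the function $q_n(J,\cdot)$ is convex on $(-1,1)$.*

(b) *For $|\mu|<1$, we have $|\partial_Jk_n(J,\mu)|\le n-1$.*

(c) *For $|\mu|\le1$, the value $\psi_d(J,\mu)$ is nonincreasing in $d$.*

*Proof* (a) It suffices to show that $\mathbb EM^2$ is a convex function of $\mathbb EM$ as $h$ varies. Its slope is $c=\operatorname{Cov}(M^2,M)/\operatorname{Var}M$. Put $Q=M^2-cM$, so that $\operatorname{Cov}(Q,M)=0$. Differentiating this identity in $h$ gives

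$$
(\partial_hc)\operatorname{Var}M=\operatorname{Cov}\big(Q,(M-\mathbb EM)^2\big)=\operatorname{Var}Q\ge0 .
$$

So the slope is nondecreasing. (This is Pearson's inequality between skewness and kurtosis.)

(b) Differentiate $\mathbb EM=n\mu$ in $J$ with $\mu$ fixed. With $M'$ an independent copy of $M$, we get

$$
\partial_Jk_n=\frac{\operatorname{Cov}(M^2,M)}{2\operatorname{Var}M}=\frac{\mathbb E[(M-M')^2(M+M')]}{2\,\mathbb E(M-M')^2}.
$$

Whenever $M\ne M'$, we have $|M+M'|\le2n-2$.

(c) By (11), part (a) and Jensen's inequality, $q_{d+1}(J,\mu)\ge q_d(J,\mu)$ for $d\ge2$. Now use (10), and continuity for $\mu=\pm1$. □

### 3.3 Cliques with two coupling strengths

We next consider a repulsive clique on $d+1$ nodes, where $d\ge1$. The edges at one node have strength $L\ge0$, and the remaining edges have strength $J\ge0$. Give the distinguished node a spin $\sigma$ with mean $\nu\in(-1,1)$, and define

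$$
\begin{aligned}
\Phi(J,h)&=\max_{|\mu|\le1}\big[h\mu+H(\mu)+\psi_d(L,\mu)+(d-1)\psi_d(J,\mu)\big],\\
D(J,h)&=\mathbb E\,a_d(J,h-L\sigma)-\Phi(J,h).
\end{aligned}\tag{12}
$$

The next statement is the central step. It shows that equal strengths are the worst case.

**Fact 3** *For all $J,L\ge0$ and $h\in\mathbb R$, we have $D(J,h)\ge\psi_d(L,\nu)$.*

*Proof* The bracket in (12) equals $h\mu+\frac1d\gamma_{d+1}(L,\mu)+\frac{d-1}d\gamma_{d+1}(J,\mu)$. By (10), its maximizer is the unique solution $\mu\in(-1,1)$ of

$$
h=\frac1d\,k_{d+1}(L,\mu)+\frac{d-1}d\,k_{d+1}(J,\mu).\tag{13}
$$

This solution is smooth in $(J,h)$, and therefore so is $D$.

*Step 1: equal strengths.* If $J=L$, then $\Phi=a_{d+1}(L,h)$ and $\mu=b_{d+1}(L,h)$. Put $y_\pm=b_d(L,h\mp L)$, so that $y_-\ge y_+$. By (11), $\mu=\frac{1+\mu}2y_++\frac{1-\mu}2y_-$. Hence

$$
\partial_hD=\frac{1+\nu}2y_++\frac{1-\nu}2y_--\mu=\frac12(\mu-\nu)(y_--y_+).
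$$

Since $\mu$ increases with $h$, the function $D(L,\cdot)$ is minimized at $h=k_{d+1}(L,\nu)$. At this field, $\sigma$ has the law $\pi$ of one spin of $K_{d+1}(L,h)$, and

$$
\log\pi(\sigma)=h\sigma+d\,a_d(L,h-L\sigma)-(d+1)\,a_{d+1}(L,h).
$$

Taking expectations gives

$$
d\,D(L,h)=a_{d+1}(L,h)-h\nu-H(\nu)=d\,\psi_d(L,\nu).
$$

This settles $J=L$. It also settles $d=1$, where $D$ does not depend on $J$. From now on, let $d\ge2$.

*Step 2: wherever $\partial_hD=0$, we have $(J-L)\,\partial_JD\ge0$.* Let $\mu$ solve (13), and let $k$ and $Y$ be as in (11). Put $X=b_d(J,h-L\sigma)$. Differentiating (12) and using (10) and (11) gives

$$
\partial_hD=\mathbb EX-\mathbb EY,\qquad
\partial_JD=\frac{d-1}2\big[\mathbb E\,q_d(J,Y)-\mathbb E\,q_d(J,X)\big].\tag{14}
$$

By (13) and Fact 2(b),

$$
|k-h|=\frac1d\,\big|k_{d+1}(J,\mu)-k_{d+1}(L,\mu)\big|\le|J-L|.
$$

Suppose that $J>L$. Then $[h-L,h+L]\subseteq[k-J,k+J]$, so $X$ lies between the two values of $Y$. Let $\ell$ be the affine function that agrees with $q_d(J,\cdot)$ at those two values. If $\partial_hD=0$, then $\mathbb EX=\mathbb EY$, and Fact 2(a) gives

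$$
\mathbb E\,q_d(J,X)\le\mathbb E\,\ell(X)=\mathbb E\,\ell(Y)=\mathbb E\,q_d(J,Y).
$$

Thus $\partial_JD\ge0$. If $J<L$, the inclusion of intervals is reversed. The same argument with $X$ and $Y$ exchanged then gives $\partial_JD\le0$.

*Step 3: large fields.* Let $I\subset[0,\infty)$ be a compact interval containing $L$. Since $k_n(0,\mu)=\operatorname{artanh}\mu$, Fact 2(b) and (13) show that $\operatorname{artanh}\mu-h$ and $\operatorname{artanh}X-h$ are bounded on $I\times\mathbb R$. So $|\mu|$ and $|X|$ tend to 1 as $|h|\to\infty$, uniformly for $J\in I$.

Two spins with common mean $u$ have correlation in $[2|u|-1,1]$. Hence $\mathbb E\,q_d(J,Y)=q_{d+1}(J,\mu)$ and $\mathbb E\,q_d(J,X)$ both tend to 1. By (14), $\partial_JD\to0$ uniformly on $I$. Together with Step 1, this gives

$$
\liminf_{|h|\to\infty}\ \min_{J\in I}D(J,h)\ge\psi_d(L,\nu).
$$

*Step 4: conclusion.* Suppose that $D(J_1,h_1)<\psi_d(L,\nu)$. Let $I$ be the closed interval with endpoints $L$ and $J_1$, and choose $\varepsilon>0$ with $D(J_1,h_1)+\varepsilon|J_1-L|<\psi_d(L,\nu)$. By Step 3, the function $D(J,h)+\varepsilon|J-L|$ attains its minimum on $I\times\mathbb R$. At a minimizer, $\partial_hD=0$, and Step 1 gives $J\ne L$. By Step 2, the derivative of this function in the direction that moves $J$ toward $L$ is at most $-\varepsilon$. This contradicts minimality. □

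Step 1 and Fact 2(c) involve only one strength, and they are binary counterparts of steps in Lee and Seo (2026b). Steps 2–4 and the next subsection are what allow the strengths to differ.

### 3.4 Conditional means that serve all strengths

A node may be incident to edges of many strengths. We therefore need a form of Fact 3 in which a single choice of conditional means works for every $J$.

**Fact 4** *Let $d\ge1$, $L\ge0$ and $\mu,\nu\in(-1,1)$, and let $\sigma$ be a spin with mean $\nu$. There is a function $X=X(\sigma)\in[-1,1]$ with $\mathbb EX=\mu$ such that, simultaneously for all $J\ge0$,*

$$
\mathbb E\big[\gamma_d(J,X)-L\sigma X\big]\ge H(\mu)+(d-1)\psi_d(J,\mu)+\psi_d(L,\mu)+\psi_d(L,\nu).\tag{15}
$$

*Proof* The functions of $\sigma$ with mean $\mu$ are

$$
X_r=\mu-\frac{(r+\mu\nu)(\sigma-\nu)}{1-\nu^2},\qquad r\in\mathbb R,
$$

and they satisfy $\mathbb E\,\sigma X_r=-r$. The condition $|X_r|\le1$ defines a compact interval $R$ containing $r_0=-\mu\nu$. Set

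$$
F_J(r)=\mathbb E\,\gamma_d(J,X_r)-H(\mu)-(d-1)\psi_d(J,\mu),\qquad P(T)=\psi_d(T,\mu)+\psi_d(T,\nu).
$$

The function $F_J$ is continuous and concave on $R$. By Jensen's inequality it is largest at $r_0$, so it is nonincreasing to the right of $r_0$. The function $P$ is convex and differentiable.

Fix $J\ge0$. For any $T\ge0$, choose $h$ so that $b_d(J,h-T\sigma)$ has mean $\mu$. This function of $\sigma$ equals $X_r$ for some $r\in R$, and (9) gives

$$
\mathbb E\,a_d(J,h-T\sigma)=\mathbb E\,\gamma_d(J,X_r)+h\mu+Tr .
$$

Apply Fact 3 with $T$ in place of $L$, and bound the maximum in (12) from below by its value at $\mu$. The result is $F_J(r)+Tr\ge P(T)$. With $r_1=P'(L)$, convexity of $P$ now gives

$$
\inf_{T\ge0}\,\max_{r\in R}\big[F_J(r)+T(r-r_1)\big]\ge\inf_{T\ge0}\,[P(T)-Tr_1]=P(L)-Lr_1 .
$$

The first bracket is continuous, concave in $r$ and affine in $T$, and $R$ is compact. By the minimax theorem (Sion 1958), the infimum and the maximum may be exchanged. The infimum over $T$ equals $F_J(r)$ when $r\ge r_1$, and $-\infty$ otherwise. So some $r\in R$ with $r\ge r_1$ satisfies $F_J(r)\ge P(L)-Lr_1$.

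It follows that $\hat r=\max(r_0,r_1)$ lies in $R$, and it maximizes $F_J$ on $R\cap[r_1,\infty)$. Therefore

$$
F_J(\hat r)+L\hat r\ge P(L)+L(\hat r-r_1)\ge P(L).
$$

This is (15) for $X=X_{\hat r}$, and $\hat r$ does not depend on $J$. □

## 4 Upper bounds for pairwise MRFs on any graph

To pass from complete graphs to all graphs, we use the dual-set formulation of Lee and Seo (2026a), with the inequality reversed. For a PSD matrix $W$ with positive entries, let $S_d(W)$ be the set of positive vectors $g$ such that

$$
\sum_x\lambda(x)g(x)^d\le z_{d+1}(W,\lambda)\qquad\text{for all positive }\lambda .
$$

The matrix $\widetilde W(x,y)=W(x,y)/(g(x)g(y))$ is PSD, and $z_{d+1}(W,\lambda)=z_{d+1}(\widetilde W,\lambda g^d)$. So $g\in S_d(W)$ exactly when $z_{d+1}(\widetilde W,\lambda)\ge z_1(\widetilde W,\lambda)$ for all positive $\lambda$. By (8),

$$
S_d(W)\subseteq S_{d+1}(W).\tag{16}
$$

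**Fact 5** *Inequality (7) holds for every pairwise MRF with positive potentials and every choice of envelopes.*

*Proof* We use induction on $|V|$. Without edges, (7) is an equality. Otherwise let $w$ be a node of maximum degree $\Delta\ge1$. For $v\in Nb(w)$ with degree $d=d_v$, and for $u\in Nb(v)\setminus\{w\}$, define

$$
g_{vu}(x)=\frac{z_d\big(W_{vu},\,\lambda_v\Psi_{wv}(x,\cdot)\big)}{z_{d+1}(W_{vw},\lambda_v)^{1/d}\;z_{d+1}(W_{vu},\lambda_v)^{(d-1)/d}} .
$$

When $d=1$ this expression does not involve $W_{vu}$, and we use it once with a dummy index $u$. Let $g_v$ be the geometric mean of the $g_{vu}$ over $u$.

Consider $K_{d+1}$ with one distinguished node. Give that node an arbitrary potential $\lambda$, and give the other nodes $\lambda_v$. Put $\Psi_{wv}$ on the edges at the distinguished node and $W_{vu}$ on the other edges. Fact 1 for this model says that $g_{vu}\in S_d(W_{wv})$. By (16), $g_{vu}\in S_\Delta(W_{wv})$.

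Let $B$ be the right side of (7) without the term of $w$. Condition on the label of $w$, and apply the induction hypothesis to $G-w$. Hölder's inequality then gives

$$
Z\le e^{B}\sum_x\lambda_w(x)\prod_{v\in Nb(w)}g_v(x)\le e^B\prod_{v\in Nb(w)}z_{\Delta+1}(W_{wv},\lambda_w)^{1/\Delta}.
$$

This is (7). □

For PSD edge potentials, no node potentials, and maximum degree at most $d$, Fact 5 and (8) give

$$
A\le|V|\log m+\sum_{st\in E}\frac2d\log\frac{z_{d+1}(\Psi_{st},\mathbf 1)}m.\tag{17}
$$

This covers attractive associative (Potts) potentials with any number of labels and any edge strengths.

## 5 Lower bounds for binary MRFs on any graph

We first allow arbitrary fields and then specialize to obtain a closed form.

### 5.1 Arbitrary couplings and fields

**Fact 6** *For every binary model (3) and every $\mu\in[-1,1]^V$,*

$$
A\ge\sum_{s\in V}\Big[h_s\mu_s+H(\mu_s)+\sum_{t\in Nb(s)}\psi_{d_s}(|\theta_{st}|,\mu_s)\Big].\tag{18}
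$$

*Proof* We use induction on $|V|$. Without edges, (18) follows from $\log(2\cosh h)\ge h\mu+H(\mu)$. Otherwise let $w$ be a node of maximum degree $\Delta\ge1$. By continuity we may assume that all $|\mu_s|<1$. Write $J_{st}=|\theta_{st}|$.

Negating $h_v$, $\mu_v$ and all couplings at a node $v$ changes neither side of (18). By doing this at suitable neighbors of $w$, we may assume $\theta_{wv}=-J_{wv}$ for every $v\in Nb(w)$.

Let $\sigma$ be a spin with mean $\mu_w$. Let $A^\sigma$ be the log partition function on $G-w$ in which each $v\in Nb(w)$ has field $h_v-J_{wv}\sigma$. Jensen's inequality gives

$$
A=\log\sum_{x=\pm1}e^{h_wx+A^x}\ge h_w\mu_w+H(\mu_w)+\mathbb EA^\sigma.\tag{19}
$$

For each $v\in Nb(w)$, take $X_v(\sigma)$ from Fact 4 with $d=d_v$, $L=J_{wv}$, $\mu=\mu_v$ and $\nu=\mu_w$. For each value of $\sigma$, bound $A^\sigma$ by the induction hypothesis. Use the mean $X_v(\sigma)$ at each $v\in Nb(w)$ and the original means at the other nodes. Those other nodes contribute exactly their terms in (18).

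A neighbor $v$ of degree $d\ge2$ contributes, in expectation,

$$
\begin{aligned}
&\mathbb E\Big[(h_v-J_{wv}\sigma)X_v+H(X_v)+\sum_{u\in Nb(v)\setminus\{w\}}\psi_{d-1}(J_{vu},X_v)\Big]\\
&\qquad=h_v\mu_v+\frac1{d-1}\sum_{u\in Nb(v)\setminus\{w\}}\mathbb E\big[\gamma_d(J_{vu},X_v)-J_{wv}\sigma X_v\big]\\
&\qquad\ge h_v\mu_v+H(\mu_v)+\sum_{u\in Nb(v)}\psi_d(J_{vu},\mu_v)+\psi_d(J_{wv},\mu_w).
\end{aligned}
$$

The equality uses $\gamma_d=H+(d-1)\psi_{d-1}$. The inequality uses (15) once for each $J_{vu}$. If $d=1$, the same final bound follows directly from (15), since $\gamma_1=H$.

Thus each neighbor $v$ supplies its own term in (18) and an extra term $\psi_{d_v}(J_{wv},\mu_w)$. By Fact 2(c), the extra term is at least $\psi_\Delta(J_{wv},\mu_w)$. These extra terms, together with $h_w\mu_w+H(\mu_w)$ from (19), supply the term of $w$. □

For a non-isolated node, the bracket in (18) equals $h_s\mu_s+d_s^{-1}\sum_t\gamma_{d_s+1}(J_{st},\mu_s)$, which is concave in $\mu_s$. The best bound therefore needs one scalar concave maximization per node, and no messages are exchanged.

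If all $J_{st}$ equal $J$, the maximum at $s$ is $a_{d_s+1}(J,h_s)$. For repulsive edges this recovers the binary case of Lee and Seo (2026b, Theorem 1.2).

### 5.2 Closed forms for associative binary MRFs

With zero fields, take $\mu=0$ in (18). Since $a_n$ is even and convex in $h$, we have $\gamma_n(J,0)=a_n(J,0)$. Hence $2\psi_d(|\theta|,0)=f_d^-(\theta)$. For the upper bound, use Fact 5 with the envelopes $e^{|\theta|xy}$. Finally, $f_d^-$ is nonincreasing in $d$ by Fact 2(c), and $f_d^+$ is nondecreasing in $d$ by (8). We obtain

**Fact 7** *Every associative binary MRF satisfies*

$$
\sum_{st\in E}\frac{f^-_{d_s}(\theta_{st})+f^-_{d_t}(\theta_{st})}2\le A-|V|\log2\le\sum_{st\in E}\frac{f^+_{d_s}(\theta_{st})+f^+_{d_t}(\theta_{st})}2 .
$$

*In particular, (1) holds whenever all degrees are at most $d$.*

Even on a repulsive complete graph, this is stronger than what convexity of $A$ gives. Averaging over permutations of the nodes bounds $A$ in terms of $f_d^-$ at the average strength. Fact 7 gives the average of $f_d^-$ over the strengths, which is at least as large because $f_d^-$ is convex.

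### 5.3 Why the marginals are fixed

The form of (7), and of the theorem of Lee and Seo, suggests the lower bound

$$
\sum_s\frac1{d_s}\sum_{t\in Nb(s)}a_{d_s+1}(|\theta_{st}|,h_s).
$$

It agrees with Fact 7 at zero field, but it is not valid in general. Take a triangle with couplings $-J,0,0$ and a common field $h\ne0$, and put $\mu=\tanh h$. The proposed bound is $a_3(J,h)+2a_3(0,h)$. Expanding both quantities at $J=0$ gives

$$
\begin{aligned}
A&=3\log(2\cosh h)-J\mu^2+\tfrac12J^2(1-\mu^4)+O(J^3),\\
a_3(J,h)+2a_3(0,h)&=A+J^2\mu^2(1-\mu^2)+O(J^3).
\end{aligned}
$$

So the proposal exceeds $A$ for small $J>0$. Conditioning on a node creates fields at its neighbors, so this form cannot serve as the induction hypothesis even when only the zero-field result is wanted. In (18), all the cliques attached to a node share one marginal, and each has its own field.

## 6 Tightness of the bounds

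We now show that the edge terms cannot be improved, and then examine their size.

### 6.1 Optimality

Consider an expression $|V|\log2+\sum_{st}g(\theta_{st})$ on $K_{d+1}$, with $g:\mathbb R\to\mathbb R$ arbitrary. Any other additive constant can be absorbed into $g$.

Let $J\ge0$. If all couplings equal $-J$, then $A=|V|\log2+|E|f_d^-(J)$. Now exchange the two labels at each node independently with probability $1/2$. This leaves $A$ unchanged and makes each coupling uniform on $\{-J,J\}$. The same reasoning applies to the attractive clique, with $f_d^+$ in place of $f_d^-$. Testing the expression on these models and averaging gives

**Fact 8** *If $|V|\log2+\sum_{st}g(\theta_{st})$ is a lower bound on $A$ for all associative binary MRFs on $K_{d+1}$, then for every $J\ge0$,*

$$
g(-J)\le f_d^-(J)\qquad\text{and}\qquad \tfrac12\big(g(J)+g(-J)\big)\le f_d^-(J).
$$

*If it is an upper bound, then $g(J)\ge f_d^+(J)$ and $\frac12(g(J)+g(-J))\ge f_d^+(J)$.*

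*Consequently, by Fact 7, an even function $g$ gives a lower bound for all associative binary MRFs of maximum degree at most $d$ if and only if $g\le f_d^-$. It gives an upper bound for all of them if and only if $g\ge f_d^+$.*

An edge term that uses the sign of the coupling therefore cannot beat (1) in expectation when each coupling has a symmetric distribution. Nor can it beat the lower bound on any repulsive model, or the upper bound on any attractive model.

Similarly, (17) is an equality on $K_{d+1}$ with equal potentials. Its edge term is thus the least possible one for PSD potentials on graphs of maximum degree at most $d$.

### 6.2 Comparison with the earlier closed forms

**Complete graphs** Use the uniform distribution over spanning trees, as in the experiments of Krishnamurthy et al. (2008), and fix any $p$. For associative binary MRFs on a complete graph, PW, TRW and TRWPW have the form in Fact 8 with $g$ even. The upper bound in (1) is therefore at least as tight as each of them on every such instance. The BPTRW construction has the same form with a sign-dependent $g$. The lower bound in (1) is at least as tight as it on every repulsive instance, and in expectation for symmetrically distributed couplings.

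For a small example, take $K_4$ with $\tanh|\theta|=0.5$ on five edges and $0.6$ on the sixth. Divide $Z$ by $2^4\prod\cosh\theta_{st}$. For every choice of signs, (1) places the result in $[0.657,\,1.771]$. The exact value is $0.6625$ when all edges are repulsive and $1.7625$ when all are attractive. The TRW bound is about $2.037$.

**Weak couplings** Let $n=d+1$, and suppose that all $|\theta_{st}|\le\beta/n$ with $0<\beta<1$. For a standard normal variable $\zeta$ and $0\le nJ<1$,

$$
\exp\Big(\tbinom n2f_d^+(J)\Big)=e^{-nJ/2}\,\mathbb E\cosh^n(\sqrt J\,\zeta)\le e^{-nJ/2}(1-nJ)^{-1/2}.
$$

Also $f_d^-\ge0$ by Jensen's inequality. Both sides of (1) therefore lie between 0 and

$$
\frac{|V|}{2(d+1)}\big(-\beta-\log(1-\beta)\big).
$$

Now take a connected $d$-regular graph with all $|\theta_{st}|=\beta/n$. Since $\sum\rho_{st}=|V|-1$, Jensen's inequality shows that the sum in (4) is at least $(|V|-1)\log\cosh(\beta/4)$ for every choice of $\rho$. As $d$ grows, the error per node of TRW stays bounded away from zero, while the error per node of (1) is $O(1/d)$.

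**Limits of the comparison** Fact 8 concerns formulas that must hold on $K_{d+1}$. A bound that uses more information about the instance can be tighter. For example, TRW is exact on trees, and the Bethe value is at least our lower bound on attractive associative models.

### 6.3 Strong couplings and prescribed correlations

From (2), $f_d^-(\theta)/|\theta|\to\kappa_d$ as $|\theta|\to\infty$, where $\kappa_d=1/d$ for odd $d$ and $\kappa_d=1/(d+1)$ for even $d$. Scaling all couplings in (1) gives

$$
\max_x\sum_{st\in E}\theta_{st}x_sx_t\ge\kappa_d\sum_{st\in E}|\theta_{st}|.
$$

For repulsive couplings, this is the known sharp degree bound for weighted maximum cut (see Gerke et al. 2026, who extend it to bisections). Inequality (1) is a version of it that is sharp at every temperature.

The lower bound also has a dual form. Given numbers $c_{st}$ with $|c_{st}|<\kappa_d$, consider $A(\theta)-\sum\theta_{st}c_{st}$ at zero field. By (1), it tends to infinity with $\|\theta\|$, so it has a minimizer. At the minimizer, the MRF has edge correlations $c_{st}$, and its entropy equals the minimum value. Bounding that value edge by edge with (1) gives

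**Fact 9** *Let $G$ have maximum degree at most $d$, and let $|c_{st}|<\kappa_d$ for every edge. Some associative binary MRF on $G$ has $\mathbb E\,x_sx_t=c_{st}$ on all edges and entropy at least*

$$
|V|\log2-\sum_{st\in E}\ \max_{J\ge0}\big[J|c_{st}|-f_d^-(J)\big].
$$

## 7 Conclusion

We have identified the best lower and upper bounds for associative binary MRFs among those that add, for each edge, a function of its coupling strength and the maximum degree. Uniform cliques are the only obstruction, however the signs and strengths are mixed. Any further improvement must use more of the graph, use the signs of the couplings, or combine several edges in one term.

The upper bound holds for any number of labels, but our lower bound is proved only for two. Its proof compares conditional means through nested intervals, which is a one-dimensional argument. We leave open whether the fixed-marginal inequality (18) has an analogue for more labels when each edge carries its own symmetric potential with one positive eigenvalue. It would also be useful to find the optimal lower edge term on triangle-free graphs, where the clique obstruction disappears.
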